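# Randomization Inference for Dynamic Causal Effects in Short Panels with Unit-Specific Instrument Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

I consider tests of a sharp null on dynamic causal effects when each unit's instrument follows an autoregression with its own unknown coefficient. Picchetti (2026) obtains finite-sample validity when this coefficient is common to all units. I construct tests that have level at most $\alpha$ for every configuration of the $N$ coefficients, with no moment conditions, and that detect alternatives of order $N^{-1/2}$ with a fixed number $T$ of periods. I also determine the smallest $T$ for which this is possible: four when innovations are exchangeable within units, and two when they are exchangeable across units. Below these thresholds, over a broad class of designs, no valid test has local power exceeding its level. Under within-unit exchangeability the test has a closed form, needs no bound on the coefficients, and has limiting size exactly $\alpha$.

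## 1 Introduction

A randomization test based on a persistent instrument has to permute the innovations of the instrument, and recovering them requires the autoregressive coefficient. Picchetti (2026, Theorem 1) removes this requirement when all units share one coefficient. His test maximizes a randomization $p$-value over that scalar and is valid in finite samples.

Instruments such as cloud cover need not be equally persistent in all places. This paper studies the mechanism $Z_{i,t}=\rho_iZ_{i,t-1}+\varepsilon_{i,t}$, where $\rho_i$ may be related in any way to the potential outcomes of unit $i$. No common filter then recovers the innovations, and no $\rho_i$ can be estimated consistently. Maximizing over $(\rho_1,\dots,\rho_N)$ preserves the level. The difficulty is whether any power survives.

The answer depends on the number $T$ of periods observed after the initial condition. Theorem 1 gives tests that are valid in finite samples under unit-specific persistence, for both permutation groups in Picchetti's Section 4.2. They require $T\ge4$ under the within-unit group and $T\ge2$ under the cross-sectional group. Theorem 2 shows that they have power against alternatives of order $N^{-1/2}$, under explicit relevance conditions. For the within-unit group it also shows that maximizing over all $N$ coefficients costs nothing asymptotically.

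Theorem 3 shows that neither threshold can be lowered by any test. Its main ingredient is a completeness lemma. With three periods, no nonzero function of polynomial growth averages to zero over permutations of the innovations for every persistence in an interval. With four periods, a quadratic form does.

**Related work.** The framework is that of Picchetti (2026), which builds on Bojinov, Rambachan and Shephard (2021). Maximizing a $p$-value over a nuisance parameter, possibly after discarding an unlikely event, follows Dufour (2006) and Berger and Boos (1994). The instruments below are recentered in the sense of Borusyak and Hull (2023), but for all candidate mechanisms at once. Lei and Bickel (2021) and D'Haultfœuille and Tuvaandorj (2024) give exact permutation tests with nuisance coefficients on exogenous regressors. Andrews, Li and Zheng (2026) give uniform asymptotic inference in short dynamic panels with a common autoregressive coefficient.

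Work on heterogeneous dynamics in short panels has concentrated on the distribution of the coefficients. Chamberlain (2022) and Lee (2026) prove failures of point identification, while Pesaran and Yang (2024) and Tang and Yu (2026) obtain identification under further restrictions. To my knowledge, neither the finite-sample tests nor the thresholds below have appeared before.

Several tools are borrowed. Looking for moment functions free of unit parameters is the principle of functional differencing (Bonhomme, 2012). The expression $x_t^2-x_{t-1}x_{t+1}$ used here is the energy operator of Kaiser (1990). Reducing a power bound to completeness is a tangent-space argument (van der Vaart, 1998, Chapter 25). The use of wave front sets to prove injectivity comes from integral geometry (Boman and Quinto, 1987).

Section 2 describes the framework, Section 3 constructs the instruments, and Section 4 presents the tests and the lower bound. Section 5 concludes. Proofs are in the Appendix.

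## 2 Framework

### 2.1 Potential outcomes

For each of $N\ge2$ units we observe an instrument path $Z_i=(Z_{i,0},\dots,Z_{i,T})$, treatments $X_i\in\mathbb R^T$ and outcomes $Y_i\in\mathbb R^T$. The first assumption collects Assumptions 1–3 of Picchetti (2026).

**Assumption 1 (Linear potential quantities).** For all $i\in[N]$ and $t\in[T]$,
$$X_{i,t}=X_{i,t}(0)+\pi_{i,t}Z_{i,t},\qquad Y_{i,t}=Y_{i,t}(\mathbf 0)+\sum_{p=0}^{t-1}\beta_{i,t,p}X_{i,t-p}.$$

Fix $H\le T-1$ and $b\in\mathbb R^{H+1}$. The sharp null $\mathbb H_0(b)$ states that $\beta_{i,t,p}=b_p$ for $p\le H$ and $\beta_{i,t,p}=0$ for $p>H$. Write
$$(b*X_i)_t=\sum_{p=0}^{\min\{t-1,H\}}b_pX_{i,t-p},\qquad W_i=Y_i-b*X_i .$$
Under $\mathbb H_0(b)$ the adjusted outcome $W_i$ equals $Y_i(\mathbf 0)$.

### 2.2 Assignment mechanism

The *within-unit group* $\mathcal G_{\rm wu}$ permutes the periods of an $N\times T$ array separately for each unit. The *cross-sectional group* $\mathcal G_{\rm cs}$ permutes the units separately for each period. Let $\mathcal G$ be one of them.

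**Assumption 2 (Unit-specific persistence).** $Z_{i,t}=\rho_iZ_{i,t-1}+\varepsilon_{i,t}$ for all $i,t$. Conditional on the potential quantities, the initial conditions and $(\rho_1,\dots,\rho_N)$, the law of $\varepsilon$ is $\mathcal G$-invariant.

The innovations need not have mean zero, or any mean. Under $\mathcal G_{\rm wu}$, each unit has its own intercept, persistence and innovation law. Under $\mathcal G_{\rm cs}$, each period has its own innovation law, and common shocks are allowed. Call a test *valid* if its conditional rejection probability is at most $\alpha$ whenever Assumptions 1–2 and $\mathbb H_0(b)$ hold.

**Remark 1 (A common filter fails).** Let $Z_{i,0}$ and $s_i$ be independent random signs, independent of the innovations. Set $\rho_i=\rho+\eta s_i$ and $Y_{i,1}(\mathbf 0)=s_iZ_{i,0}$. Then $\operatorname{Cov}(Z_{i,1}-rZ_{i,0},Y_{i,1}(\mathbf 0))=\eta$ for every $r$. For any $\eta\neq0$, every common filter gives an invalid instrument.

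## 3 Persistence-free instruments

Let $\zeta(z_0,r,e)$ be the path that starts at $z_0$ and has coefficient $r$ and innovations $e\in\mathbb R^T$. Let $\mathfrak S_T$ be the group of permutations of $[T]$.

**Definition 1.** A measurable function $R$ of the path is *persistence-free* if
$$\sum_{\tau\in\mathfrak S_T}R\big(\zeta(z_0,r,\tau e)\big)=0\quad\text{for all } z_0,r\in\mathbb R,\ e\in\mathbb R^T. \tag{1}$$

For a path $z$, put $D_t=z_t-z_{t-1}$ and
$$Q_t(z)=\big(D_{t+3}^2-D_{t+2}D_{t+4}\big)-\big(D_{t+2}^2-D_{t+1}D_{t+3}\big),\qquad 0\le t\le T-4 .$$

**Proposition 1 (Existence).** Let $T\ge4$. For any measurable $g_t:\mathbb R^{t+1}\to\mathbb R^T$, the function
$$R(z)=\sum_{t=0}^{T-4}g_t(z_0,\dots,z_t)\,Q_t(z) \tag{2}$$
is persistence-free.

To be useful, $R$ must also be correlated with the treatment.

**Proposition 2 (Relevance).** Fix $Z_{i,0}$ and $\rho_i$. Suppose the innovations of unit $i$ are i.i.d. with mean $(1-\rho_i)A_i$, variance $\sigma_i^2$ and zero third central moment. Then
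$$\big(\mathbb E[Q_0(Z_i)Z_{i,s}]\big)_{s\in[T]}=\sigma_i^2(1-\rho_i)(A_i-Z_{i,0})\,\big(\rho_i,\,-1-\rho_i,\,1,\,0,\dots,0\big).$$

Relevance thus comes from reversion of the instrument to its unit mean $A_i$. That mean need not be known, because the weight $g_0$ only has to be correlated with $A_i-Z_{i,0}$.

## 4 Randomization Inference without estimating $\rho_1,\dots,\rho_N$

### 4.1 Statistics and $p$-values

Write $\bar\Phi=1-\Phi$ for the standard normal tail.

*Within-unit group.* Take a persistence-free $R$ with values in $\mathbb R^T$, such as (2). With the convention $0/0=0$, define
$$\xi_i=R(Z_i)'W_i,\qquad V^2=\sum_i\xi_i^2,\qquad S=\frac{|\sum_i\xi_i|}{V},\qquad \ell=\frac{\max_i|\xi_i|}{V}.$$
Put $K=T!$ and $k=\lceil K\log N\rceil$. The *closed-form* $p$-value is
$$p^{\rm cf}=\min\Big\{1,\ 2\bar\Phi(S-k\ell)+50\ell\sqrt{2K}+\frac1N\Big\} \tag{3}$$
if $V>0$ and $k\ell^2\le1/2$. Otherwise $p^{\rm cf}=1$.

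There is also a maximized version. For a candidate $r$, let $\varepsilon_i(r)=(Z_{i,t}-rZ_{i,t-1})_{t\in[T]}$ and
$$\xi_i(r,\tau)=R\big(\zeta(Z_{i,0},r,\tau\varepsilon_i(r))\big)'W_i .$$
For $\mathbf r\in\mathbb R^N$, compute $S^*$ from the $\xi_i(r_i,\tau_i)$, with $\tau_1,\dots,\tau_N$ independent and uniform. Let $p(\mathbf r)$ be the probability, given the data, that $S^*\ge S$. For a nonempty compact $\mathcal R\subset\mathbb R$, set
$$p^{\sup}=\sup_{\mathbf r\in\mathcal R^N}p(\mathbf r).$$

*Cross-sectional group.* Suppose $|\rho_i|\le\bar r$ for a known $\bar r$. Choose a bounded function $G$ with values in $\mathbb R^{d\times T}$. Let $w_i\in\mathbb R^d$ be the residuals from the least squares regression of $G(Z_{i,0})W_i$ on $(1,Z_{i,0})$. Define
$$q_i=Z_{i,1}^2-Z_{i,0}Z_{i,2},\qquad J(m)=\sum_iw_i(q_i-mZ_{i,1}).$$
Put $a_{j,t}=|Z_{j,t}|+\bar r|Z_{j,t-1}|$, $\bar a=N^{-1}\sum_ja_{j,1}$ and
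$$\Omega=\frac1{N-1}\sum_{i,j}|w_i|^2\Big\{(a_{j,1}+\bar a)^2(\bar r|Z_{i,0}|+a_{j,1})^2+Z_{i,0}^2a_{j,2}^2\Big\}.$$
The $p$-value is
$$p^{\rm cs}=\min\Big\{1,\ \frac{\Omega}{\min_{|m|\le\bar a}|J(m)|^2}\Big\},$$
with $p^{\rm cs}=1$ if the denominator vanishes.

**Theorem 1 (Finite-sample validity under unit-specific persistence).** Suppose Assumptions 1–2 and $\mathbb H_0(b)$ hold. Condition on the potential quantities, the initial conditions and $(\rho_1,\dots,\rho_N)$, and let $\alpha\in(0,1)$.

(i) If $\mathcal G=\mathcal G_{\rm wu}$ and $T\ge4$, then $\mathbb P(p^{\rm cf}\le\alpha)\le\alpha$ for every $(\rho_1,\dots,\rho_N)\in\mathbb R^N$.

(ii) If in addition every $\rho_i\in\mathcal R$, then $\mathbb P(p^{\sup}\le\alpha)\le\alpha$.

(iii) If $\mathcal G=\mathcal G_{\rm cs}$, $T\ge2$ and every $|\rho_i|\le\bar r$, then $\mathbb P(p^{\rm cs}\le\alpha)\le\alpha$.

The first stage is unrestricted, and the panel may mix stationary, integrated and explosive units. Inverting the tests over $b$ gives confidence sets for the path of effects. Part (ii) follows from Picchetti's argument, and its interest lies in Theorem 2.

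**Remark 2 (Computation).** The constants in (3) are not optimized, and the correction is small only for very large $N$. The $p$-value $p^{\sup}$ has no correction but requires an $N$-dimensional search. An intermediate choice, which needs only scalar searches, is
$$2\inf_{\lambda>0}e^{-\lambda|\sum_i\xi_i|}\prod_i\ \sup_{r\in\mathcal R,\,\pm}\ \frac1K\sum_\tau e^{\pm\lambda\xi_i(r,\tau)} .$$
By Chernoff's inequality it dominates the randomization $p$-value of $|\sum_i\xi_i|$ at the true coefficients. It is therefore valid under the conditions of part (ii).

### 4.2 Local power

Power is evaluated under random sampling of units, with $T$ fixed.

**Assumption 3 (Local alternatives).** Assumptions 1–2 hold. The vectors $(Y_i(\mathbf 0),X_i(0),\pi_i,Z_{i,0},\rho_i,\varepsilon_i)$ are i.i.d. from a fixed law, called the *design*. The vectors $Y_i(\mathbf 0)$, $X_i$ and $Z_i$ have finite twelfth moments. For a fixed $\delta\in\mathbb R^{H+1}$, $\mathbb H_0(b+\delta/\sqrt N)$ is true.

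Thus $W_i=Y_i(\mathbf 0)+\Delta_i/\sqrt N$, where $\Delta_i=\delta*X_i$. A test has *root-$N$ power in direction $\delta$* if the lower limit in $N$ of its power against $\lambda\delta$ tends to one as $\lambda\to\infty$. For a random vector $F_i$, let $F_i^\perp$ be its population least squares residual on $(1,Z_{i,0})$.

**Theorem 2 (Root-$N$ power).** Suppose Assumption 3 holds.

(i) Let $\mathcal G=\mathcal G_{\rm wu}$ and $T\ge4$. Let $R$ be given by (2) with $|g_t(z)|\le C(1+|z|)$, and suppose $v=\mathbb E[(R(Z_i)'Y_i(\mathbf 0))^2]>0$. Then
$$\sup_{\mathbf r\in\mathcal R^N}|p(\mathbf r)-2\bar\Phi(S)|=O_p(N^{-1/6}),\qquad p^{\rm cf}-2\bar\Phi(S)=O_p(N^{-1/6}\log N).$$
With $\mu=\mathbb E[R(Z_i)'\Delta_i]/\sqrt v$, both $\mathbb P(p^{\rm cf}\le\alpha)$ and $\mathbb P(p^{\sup}\le\alpha)$ converge to
$$\Phi(\mu-z_{1-\alpha/2})+\Phi(-\mu-z_{1-\alpha/2}).$$

(ii) Let $\mathcal G=\mathcal G_{\rm cs}$, $T\ge2$ and $\operatorname{Var}(Z_{i,0})>0$. Suppose the innovations have mean zero and are independent of each other and of the remaining components of the design. Write $G_i=G(Z_{i,0})$ and
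$$\gamma=\mathbb E[(G_i\Delta_i)^\perp q_i],\qquad \nu_0=\mathbb E[(G_iY_i(\mathbf 0))^\perp Z_{i,1}],\qquad \nu_1=\mathbb E[(G_i\Delta_i)^\perp Z_{i,1}].$$
If $\gamma\notin\operatorname{span}(\nu_0,\nu_1)$, the test based on $p^{\rm cs}$ has root-$N$ power in direction $\delta$.

In part (i), the limiting rejection probability at $\delta=0$ is exactly $\alpha$. The local power equals that of the infeasible randomization test which uses the same statistic and knows every $\rho_i$.

The relevance conditions hold in standard designs.

**Example 1 (Within units).** Suppose that, given $A_i$, $\sigma_i$ and the other unit characteristics, the innovations are as in Proposition 2. Let $\pi_{i,1}>0$, $\rho_i\in[0,1]$ and $\mathbb P(0<\rho_i<1)>0$. Suppose $\sigma_i>0$, and that $Z_{i,0}-A_i$ is almost surely nonzero with mean zero given $(A_i,\rho_i,\sigma_i,\pi_i)$. Proposition 2 gives
$$\Gamma:=-\mathbb E[Z_{i,0}Q_0(Z_i)X_{i,1}]=\mathbb E\big[\pi_{i,1}\sigma_i^2\rho_i(1-\rho_i)(Z_{i,0}-A_i)^2\big]>0 .$$
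If $h$ is the first lag with $\delta_h\ne0$, the choice $\xi_i=-Z_{i,0}Q_0(Z_i)W_{i,h+1}$ has $\mu=\delta_h\Gamma/\sqrt v\neq0$, provided $v>0$. The Bonferroni combination over $h=0,\dots,H$ is then valid and has root-$N$ power in every direction $\delta\ne0$.

**Example 2 (Across units).** In the setting of Theorem 2(ii), let $H=0$ and $\pi_{i,t}=1$. Let $Z_{i,0}$ be symmetric about zero and $\rho_i$ independent of everything else. Take $G_iW_i=\operatorname{sign}(Z_{i,0})(W_{i,1},W_{i,2})'$. Then $\nu_0=\nu_1=0$. Since $q_i=\rho_iZ_{i,0}\varepsilon_{i,1}+\varepsilon_{i,1}^2-Z_{i,0}\varepsilon_{i,2}$,
$$\gamma=\delta_0\,\mathbb E|Z_{i,0}|\,\big(\sigma_1^2\mathbb E\rho_i,\ \sigma_1^2\mathbb E\rho_i^2-\sigma_2^2\big)',$$
where $\sigma_t^2=\operatorname{Var}(\varepsilon_{i,t})>0$. For $\delta_0\ne0$ this is nonzero whenever $\mathbb E\rho_i\ne0$. It is also nonzero for every common value of the persistence, including the unit root.

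### 4.3 The minimal number of periods

**Theorem 3 (No local power with fewer periods).** Suppose Assumption 3 holds with $Y_i(\mathbf 0)=Y_i^*+U_i$. Put $C_i=(Y_i^*,X_i(0),\pi_i,Z_{i,0})$, and let $U_i\sim\mathcal N(0,s^2I_T)$, $s>0$, be independent of $(C_i,\rho_i,\varepsilon_i)$. Suppose one of the following holds.

(a) $\mathcal G=\mathcal G_{\rm wu}$, $T\le3$, and $\varepsilon_i$ is exchangeable given $(C_i,\rho_i)$. Given $C_i$, the pair $(\rho_i,\varepsilon_i)$ has a density that is at least $c(1+|\varepsilon|)^{-\kappa}$ on $\mathcal I\times\mathbb R^T$. Here $c>0$, $\kappa<\infty$ and the open interval $\mathcal I\neq\emptyset$ may depend on $C_i$.

(b) $\mathcal G=\mathcal G_{\rm cs}$, $T=1$, $Z_{i,0}\ne0$ almost surely, and $\varepsilon_{i,1}\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $(C_i,\rho_i)$. Given $C_i$, $\rho_i$ has a density that is positive on an open interval.

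Then every sequence of valid tests $\varphi_N$, randomized or not, satisfies $\limsup_N\mathbb E[\varphi_N]\le\alpha$ for every $\delta$.

The null laws used in the proof have the same distribution of $\rho_i$ as the design. The conclusion therefore persists if validity is required only for coefficients in a known interval containing them, however short.

**Corollary 1 (Sharp thresholds).** Let $\rho_i$ be uniform on a nondegenerate subinterval of $[0,1]$, and let $\pi_{i,t}=1$. Let $Y_{i,t}(\mathbf 0)=X_{i,t}(0)+Z_{i,0}+U_{i,t}$, with $X_{i,t}(0)$ and $U_{i,t}$ standard normal. Take all primitive variables to be independent.

(i) Let $A_i$ and $Z_{i,0}-A_i$ be standard normal, and let $\varepsilon_{i,t}-(1-\rho_i)A_i$ be Student $t_{13}$. Under $\mathcal G_{\rm wu}$, a valid test with root-$N$ power in every direction exists if and only if $T\ge4$.

(ii) Let $Z_{i,0}$ and $\varepsilon_{i,t}$ be standard normal, and let $H=0$. Under $\mathcal G_{\rm cs}$ with $\bar r=1$, such a test exists if and only if $T\ge2$.

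The corollary follows from Theorems 1–3 and Examples 1–2. In part (i), condition (a) holds with $\kappa=14T$.

### 4.4 Higher-order autoregressions

Suppose now that $Z_{i,t}=\sum_{j=1}^n\rho_{i,j}Z_{i,t-j}+\varepsilon_{i,t}$, with $n$ observed initial values and $\mathcal G=\mathcal G_{\rm wu}$. Read Definition 1 with $z_0,r\in\mathbb R^n$.

**Proposition 3 (Any order).** For every $n$ and all sufficiently large $T$, there are a polynomial $P$ and a period $s$ such that $P$ is persistence-free and $z_sP$ is not. With $\xi_i=P(Z_i)W_{i,s}$, the test based on (3) is valid for all unit-specific coefficients. For $H=0$, it has root-$N$ power on a set of designs that is dense, in total variation, among designs with all moments finite.

## 5 Conclusion

Finite-sample randomization inference with an autoregressive instrument does not require a common persistence. Valid tests with root-$N$ power exist from four periods on under within-unit exchangeability, and from two periods on under cross-sectional exchangeability. Both numbers are minimal.

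The results concern the sharp null and the rate of detection. I do not claim that the statistics are efficient, and a test that exploits a common coefficient may be more powerful when that restriction is true. In particular, Proposition 2 shows that $Q_0$ is uncorrelated with the instrument of a unit that follows a driftless symmetric random walk. Such units leave validity intact but contribute no local power.

## References

Andrews, D. W. K., Li, M. and Zheng, Y. (2026). Robust inference for the regression coefficients in dynamic panel data models. arXiv:2612.20343.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89, 1012–1016.

Bojinov, I., Rambachan, A. and Shephard, N. (2021). Panel experiments and dynamic causal effects: a finite population perspective. *Quantitative Economics* 12, 1171–1196.

Boman, J. and Quinto, E. T. (1987). Support theorems for real-analytic Radon transforms. *Duke Mathematical Journal* 55, 943–948.

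Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91, 2155–2185.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226, 4–20.

D'Haultfœuille, X. and Tuvaandorj, P. (2024). A robust permutation test for subvector inference in linear regressions. *Quantitative Economics* 15, 27–87.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. *Journal of Econometrics* 133, 443–477.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22, 558–566.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kaiser, J. F. (1990). On a simple algorithm to calculate the 'energy' of a signal. *Proceedings of ICASSP*, 381–384.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

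Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108, 397–412.

Pesaran, M. H. and Yang, L. (2024). Heterogeneous autoregressions in short T panel data models. CESifo Working Paper 10509.

Picchetti, P. (2026). Randomization inference for dynamic causal effects in short panels with autoregressive instruments. arXiv:2610.19075.

Serre, J.-P. (1992). *Lie Algebras and Lie Groups*, 2nd ed. Springer.

Shao, Q.-M. (2005). An explicit Berry–Esseen bound for Student's t-statistic via Stein's method. In *Stein's Method and Applications*, 143–155. Singapore University Press.

Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendix

## Proofs of the instrument results

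### Proof of Proposition 1

Let $z=\zeta(z_0,r,\varepsilon)$ and $e_j=\varepsilon_{t+j}+(r-1)z_t$ for $j\le4$. Then $D_{t+1}=e_1$ and $D_{t+j}=rD_{t+j-1}+e_j-e_{j-1}$ for $j\ge2$. Substitution gives
$$Q_t=r^2(e_1e_3-e_1e_2)+r(e_1^2-e_2^2+e_2e_3-e_1e_4)+(e_3^2-e_1^2+e_1e_2-e_2e_3+e_1e_4-e_2e_4). \tag{4}$$
In each bracket the coefficients of the squares sum to zero, and so do those of the cross products. Hence $Q_t$ sums to zero over the permutations of $\varepsilon_{t+1},\dots,\varepsilon_{t+4}$. These permutations leave $z_0,\dots,z_t$ unchanged. Summing over their cosets in $\mathfrak S_T$ gives (1) for each term of (2). $\square$

### Proof of Proposition 2

Drop $i$ and take $t=0$. The $e_j$ are i.i.d. with mean $c=(1-\rho)(A-Z_0)$, so $\mathbb EQ_0=0$. As third central moments vanish, $\operatorname{Cov}(Q_0,e_j)$ is $\sigma^2$ times the $j$th partial derivative of (4) at $(c,c,c,c)$. The gradient there is
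$$c\,\big(\rho,\ -(1+\rho+\rho^2),\ 1+\rho+\rho^2,\ -\rho\big).$$
Later innovations are independent of $Q_0$. The recursion $Z_s=\rho Z_{s-1}+\varepsilon_s$ now gives the claim. $\square$

## Proofs of the inference results

### A self-normalized bound

Let $x_i$ be independent with mean zero and $B^2=\sum_i\mathbb Ex_i^2\in(0,\infty)$. Shao (2005) shows that the distribution function of $\sum_ix_i/(\sum_ix_i^2)^{1/2}$ is uniformly within $25B^{-3}\sum_i\mathbb E|x_i|^3$ of $\Phi$. If all $|x_i|\le m$, it follows that for $y\ge0$,
$$\Big|\mathbb P\Big(\frac{|\sum_ix_i|}{(\sum_ix_i^2)^{1/2}}\ge y\Big)-2\bar\Phi(y)\Big|\le\frac{50m}{B}. \tag{5}$$

### Proof of Theorem 1

By Assumption 2, $\varepsilon$ has the law of $g\varepsilon$, with $g$ uniform on $\mathcal G$ and independent of $\varepsilon$. It therefore suffices to treat a fixed array transformed by a uniform element of $\mathcal G$. Under the null the $W_i$ are fixed.

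*(i)* The $\xi_i$ are now independent. Each is uniform on a list of $K$ numbers, and has mean zero by (1). Let $m_i$ be the largest absolute value in the $i$th list, and relabel the units so that $m_1\ge\dots\ge m_N$. If $k\ge N$, then $V=0$ or $k\ell^2\ge1$, and $p^{\rm cf}=1$. Assume $k<N$.

Let $E=\{\max_i|\xi_i|\ge m_k\}$. This event occurs if $|\xi_i|=m_i$ for some $i\le k$, so
$$\mathbb P(E^c)\le(1-1/K)^k\le1/N .$$
Let $S_0$ and $V_0$ be the analogues of $S$ and $V$ for the units $i>k$, and let $B_0^2=\sum_{i>k}\mathbb E\xi_i^2$. Since $\mathbb E\xi_i^2\ge m_i^2/K$, we always have $B_0^2\ge V_0^2/K$.

On $\{p^{\rm cf}\le\alpha\}$ we have $V_0^2\ge V^2(1-k\ell^2)\ge V^2/2>0$. In particular this event is empty if $B_0=0$. It is also empty if $\alpha<1/N$, so we exclude both cases. On $E\cap\{p^{\rm cf}\le\alpha\}$,
$$\frac{m_k}{B_0}\le\ell\sqrt{2K},\qquad S\le S_0+k\ell .$$
Hence, on that event,
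$$2\bar\Phi(S_0)\le\alpha':=\alpha-\frac1N-\frac{50m_k}{B_0}.$$
The number $\alpha'$ is not random. If $\alpha'\le0$ the event is empty. Otherwise (5), applied to the units $i>k$, bounds its probability by $\alpha'+50m_k/B_0=\alpha-1/N$. Adding $\mathbb P(E^c)$ proves (i).

*(ii)* At $\mathbf r=(\rho_1,\dots,\rho_N)$, the randomization law of $S^*$ is the law of $S$. So $\mathbb P(p(\mathbf r)\le\alpha)\le\alpha$, and $p^{\sup}\ge p(\mathbf r)$.

*(iii)* The period means $\bar\varepsilon_t$ are invariant under the group. Also $|\varepsilon_{j,t}|\le a_{j,t}$, so $|\bar\varepsilon_1|\le\bar a$. Since $q_i=\varepsilon_{i,1}Z_{i,1}-Z_{i,0}\varepsilon_{i,2}$,
$$q_i-\bar\varepsilon_1Z_{i,1}=(\varepsilon_{i,1}-\bar\varepsilon_1)(\rho_iZ_{i,0}+\varepsilon_{i,1})-Z_{i,0}\varepsilon_{i,2}.$$
Its mean is $N^{-1}\sum_j(\varepsilon_{j,1}-\bar\varepsilon_1)^2-Z_{i,0}\bar\varepsilon_2$, which does not involve $\rho_i$. The $w_i$ are fixed and satisfy $\sum_iw_i=\sum_iw_iZ_{i,0}=0$. Thus $\mathbb EJ(\bar\varepsilon_1)=0$.

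For a uniform permutation $\sigma$, the variance formula of Hoeffding (1951) gives $\operatorname{Var}(\sum_ic_{i,\sigma(i)})\le(N-1)^{-1}\sum_{i,j}c_{i,j}^2$. Apply this to each coordinate of $J(\bar\varepsilon_1)$ and to the two independent permutations of periods 1 and 2. It shows that $\Omega_0:=\mathbb E|J(\bar\varepsilon_1)|^2\le\Omega$ for every realization. If $p^{\rm cs}\le\alpha$, then $J(\bar\varepsilon_1)\neq0$ and $|J(\bar\varepsilon_1)|^2\ge\Omega_0/\alpha$. Markov's inequality completes the proof. $\square$

### Proof of Theorem 2

*(i)* By exchangeability and (1), $\mathbb E[R(Z_i)'Y_i(\mathbf 0)]=0$. The central limit theorem and the law of large numbers give
$$N^{-1/2}\sum_i\xi_i\Rightarrow\mathcal N(\mu\sqrt v,v),\qquad V^2/N\to_pv .$$
Hence $S\Rightarrow|\mathcal N(\mu,1)|$.

Since $\mathcal R$ is compact,
$$\bar\xi_i:=\sup_{r\in\mathcal R}\max_\tau|\xi_i(r,\tau)|\le C'(1+|Z_i|)^3\big(|Y_i(\mathbf 0)|+|X_i|\big).$$
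The right side has a finite third moment by Hölder's inequality. So $\max_i\bar\xi_i/V=O_p(N^{-1/6})$.

For every $r$ we have $\xi_i(r,\mathrm{id})=\xi_i$. Thus $\ell=O_p(N^{-1/6})$, which gives the expansion of $p^{\rm cf}$. Moreover, given the data and for every $\mathbf r\in\mathcal R^N$, the variables $\xi_i(r_i,\tau_i)$ are independent, have mean zero by (1), and have total variance at least $V^2/K$. By (5),
$$\sup_{\mathbf r\in\mathcal R^N}|p(\mathbf r)-2\bar\Phi(S)|\le50\sqrt K\,\max_i\bar\xi_i/V .$$
The power formula follows because the limit law of $S$ is continuous.

*(ii)* Against $\lambda\delta$ we have $w_i=w_i^0+\lambda N^{-1/2}w_i^1$, where $w_i^0$ and $w_i^1$ are the sample residuals of $G_iY_i(\mathbf 0)$ and $G_i\Delta_i$. The conditional mean of $q_i$ given $(Y_i(\mathbf 0),Z_{i,0})$ is constant, so $\mathbb E[(G_iY_i(\mathbf 0))^\perp q_i]=0$. The delta method and the law of large numbers give
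$$N^{-1/2}\sum_iw_i^0(q_i,\,Z_{i,1})=(0,\sqrt N\nu_0)+O_p(1),\qquad N^{-1}\sum_iw_i^1(q_i,\,Z_{i,1})\to_p(\gamma,\nu_1).$$
Let $\Pi$ project onto $\operatorname{span}(\nu_0,\nu_1)^\perp$. Since $\bar a=O_p(1)$ and $|J|\ge|\Pi J|$,
$$N^{-1/2}\min_{|m|\le\bar a}|J(m)|\ge\lambda\big(|\Pi\gamma|-o_p(1)\big)-O_p(1),$$
with remainders that do not depend on $\lambda$. Finally, $\Omega/N$ converges in probability to a finite constant that does not depend on $\lambda$. As $\Pi\gamma\ne0$, the claim follows. $\square$

### A completeness lemma

Let $L$ be the $T\times T$ lag matrix and $B_\rho=(I-\rho L)^{-1}$. Thus $B_\rho e$ is the path in periods $1,\dots,T$ started at zero.

**Lemma 1.** Let $T\le3$, and let $f:\mathbb R^T\to\mathbb R$ satisfy $\int|f(z)|(1+|z|)^{-\kappa}dz<\infty$ for some $\kappa\geq0$. Suppose that $\sum_{\tau\in\mathfrak S_T}f(B_\rho\tau e)=0$ for almost every $(\rho,e)\in\mathcal I\times\mathbb R^T$, where $\mathcal I$ is a nonempty open interval. Then $f=0$ almost everywhere.

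The proof shows that $f$ is smooth away from the origin, then that it is a polynomial, and then that it is zero. It uses the following standard facts.

- *Wave front sets* (Hörmander, 1990, Sections 8.1–8.2). A distribution is smooth near a point if and only if its wave front set $\mathrm{WF}$ has no covector over that point. The wave front set of a sum lies in the union of those of the summands. For a submersion $\psi$, $\mathrm{WF}(f\circ\psi)=\{(x,d\psi(x)'u):(\psi(x),u)\in\mathrm{WF}(f)\}$.
- *Real Lie algebras of matrices* (Serre, 1992, Part I, Chapters V–VI). A solvable algebra has a common complex eigenvector (Lie). A surjection onto a semisimple algebra splits (Levi). Finite-dimensional representations of a semisimple algebra are completely reducible (Weyl).

*Proof.* A solution for $T<3$, viewed as a function on $\mathbb R^3$, is a solution for $T=3$. So let $T=3$.

*Step 0 (all real $\rho$).* For $a\in\mathbb R^3$, the function
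$$\rho\mapsto\int\sum_\tau f(B_\rho\tau e)\exp(-|e-a|^2)\,de=\sum_\tau\int f(z)\exp\big(-|(I-\rho L)z-\tau a|^2\big)\,dz$$
extends holomorphically to a neighborhood of each real point, by dominated convergence. It vanishes on $\mathcal I$, hence on $\mathbb R$. Gaussian convolution is injective on tempered distributions. Writing $M_\tau(\rho)=B_\rho\tau B_\rho^{-1}$, we obtain
$$\sum_\tau f(M_\tau(\rho)z)=0\quad\text{for almost every } z,\text{ for every }\rho\in\mathbb R. \tag{6}$$
The matrices $M_\tau(\rho)$ and their inverses are polynomial in $\rho$, with constant determinant $\pm1$. Steps 2–4 use only (6) and $f\in L^1_{\rm loc}(\mathbb R^3\setminus\{0\})$.

*Step 1 (an algebraic fact).* Put
$$\Theta_\tau(\rho)=M_\tau^{-1}\partial_\rho M_\tau=B_\rho\big(\tau^{-1}LB_\rho\tau-LB_\rho\big)B_\rho^{-1}.$$
For $z,u\in\mathbb C^3$ let
$$e=B_\rho^{-1}z=(z_1,\,z_2-\rho z_1,\,z_3-\rho z_2),\qquad \omega=B_\rho'u=(u_1+\rho u_2+\rho^2u_3,\ u_2+\rho u_3,\ u_3).$$
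Write $\tau=abc$ if $\tau e=(e_a,e_b,e_c)$. Then
$$u'\Theta_\tau(\rho)z=\omega_be_a+\omega_c(e_b+\rho e_a)-\omega_2z_1-u_3z_2 .$$
The table lists this polynomial and defines a vector $v_\tau$ for each $\tau\ne\mathrm{id}$.

| $\tau$ | $u'\Theta_\tau(\rho)z$ | $v_\tau$ |
|---|---|---|
| 132 | $\omega_2\{z_3-z_1-\rho(z_2-z_1)\}-u_3(z_2-z_1)$ | $(1,1,1)$ |
| 213 | $(\omega_1+\rho u_3)(z_2-\rho z_1)-\omega_2z_1-u_3(z_2-z_1)$ | $(0,0,1)$ |
| 231 | $\omega_1(z_3-\rho^2z_1)-(\omega_2+\rho u_3)z_1$ | $(0,1,0)$ |
| 312 | $(\omega_1+\rho\omega_2)(z_3-\rho z_2)-u_3z_2$ | $(1,0,0)$ |
| 321 | $(\omega_2+\rho\omega_1)(z_3-z_1)+\{(1-\rho^2)\omega_1-\rho\omega_2-u_3\}z_2$ | $(1,0,1)$ |

Let $u_*=(1,0,0)'$, and let $\Lambda$ be the union of the five distinct lines $\mathbb Rv_\tau$.

**(A)** *Let $\tau\ne\mathrm{id}$ and $u\ne0$. Then $u'\Theta_\tau(\rho)z$ vanishes for all $\rho$ if and only if either $z\in\mathbb Cv_\tau$, or $\tau=132$ and $u\in\mathbb Cu_*$.*

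Sufficiency is read from the table. For necessity, let $d$ be the degree of $\omega_1$ in $\rho$. Then $\omega_2$ has degree $d-1$, or is zero if $d=0$.

- For 132, the coefficient of $\rho^2$ gives $u_3(z_2-z_1)=0$. The remaining product vanishes only if $\omega_2\equiv0$ or $z_1=z_2=z_3$.
- For 213, the coefficient of $\rho^{d+1}$ gives $z_1=0$, and then that of $\rho^d$ gives $z_2=0$.
- For 231, the coefficients of $\rho^{d+2}$ and $\rho^d$ give $z_1=0$ and then $z_3=0$.
- For 312, those of $\rho^{d+1}$ and $\rho^d$ give $z_2=0$ and then $z_3=0$.
- For 321, those of $\rho^{d+2}$ and $\rho^{d+1}$ give $z_2=0$ and then $z_3=z_1$.

**(B)** *If $\tau\ne\mathrm{id}$ and $z\in\mathbb R^3\setminus\mathbb Rv_\tau$, then $M_\tau(\rho)z\in\Lambda$ for only finitely many $\rho$.*

Otherwise $M_\tau(\rho)z$ is a scalar polynomial times a fixed vector. The polynomial has no complex root, because $M_\tau(\rho)$ is always invertible. So it is constant and $\Theta_\tau(\rho)z\equiv0$, contradicting (A).

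*Step 2 (possible singularities).* Put $F_\tau(\rho,z)=f(M_\tau(\rho)z)$ on $\mathbb R\times(\mathbb R^3\setminus\{0\})$. The covectors of $\mathrm{WF}(F_\tau)$ over $(\rho,z)$ are
$$\big(u'\Theta_\tau(\rho)z,\ u\big)\quad\text{with}\quad\big(M_\tau z,\,(M_\tau^{-1})'u\big)\in\mathrm{WF}(f). \tag{7}$$
Let $(z,u)\in\mathrm{WF}(f)$. For every $\rho$, the covector $(0,u)$ lies in $\mathrm{WF}(F_{\rm id})$ over $(\rho,z)$. By (6) it also lies in $\mathrm{WF}(F_\tau)$ for some $\tau\ne\mathrm{id}$. One of the five polynomials therefore has infinitely many roots. By (A), all covectors of $\mathrm{WF}(f)$ over $\mathbb R^3\setminus\Lambda$ are multiples of $u_*$.

For a matrix $\Theta$, write $\partial_\Theta$ for the vector field $(\Theta y)\cdot\nabla_y$.

**(C)** *If $F_{\rm id}+F_\tau$ is smooth near some $(\rho_0,z)$, then $\partial_{\Theta_\tau(\rho)}f$ is smooth near $z$ for every $\rho$.*

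Indeed, $\partial_{\Theta_\tau(\rho)}-\partial_\rho$ annihilates $F_\tau$ and maps $F_{\rm id}$ to $\partial_{\Theta_\tau(\rho)}f$. The latter is thus smooth near $(\rho_0,z)$. It is a polynomial in $\rho$, so each of its coefficients is smooth near $z$.

*Step 3 (smoothness off $\Lambda$).* Call $(\rho,z)$ *regular* if $z\notin\Lambda$, $M_{132}(\rho)z\notin\Lambda$, and the four numbers
$$e_2,\qquad e_3+\rho e_2,\qquad e_3,\qquad e_2+\rho e_3$$
are nonzero. These numbers are $u_*'\Theta_\tau(\rho)z$ for $\tau=213,231,312,321$.

The matrix $M_{132}(\rho)$ preserves the first coordinate. By Step 2 and (7), the covectors of $\mathrm{WF}(F_{\rm id}+F_{132})$ over a regular point are multiples of $(0,u_*)$. By (7), no such covector belongs to the wave front set of any other $F_\tau$ there. So (6) shows that $F_{\rm id}+F_{132}$ is smooth near every regular point.

Fix $z\notin\Lambda$. By (A) and (B), $(\rho,z)$ is regular for some $\rho$, so (C) applies with $\tau=132$. The fields $\partial_{\Theta_{132}(\rho)}$ have zero first component, and by (A) they span the last two coordinate directions at $z$. Hence $\partial_2f$ and $\partial_3f$ are smooth near $z$. On a small box around $z$, disjoint from $\Lambda$, we can therefore write $f(y)=\phi(y_1)+f_0(y)$ with $f_0$ smooth.

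Choose $y$ in the box with $y_1=z_1$, $y_2\ne y_1$, $y_3\ne y_1$ and $y_2^2\ne y_1y_3$. Take $\rho=(y_3-y_2)/(y_2-y_1)$. Then $\rho\ne-1$, and $e=B_\rho^{-1}y$ satisfies
$$e_2=e_3=\frac{y_2^2-y_1y_3}{y_2-y_1}\ne0 .$$
So $M_{132}(\rho)y=y$ and $(\rho,y)$ is regular. Near this point $F_{\rm id}+F_{132}$ equals $2\phi$ plus a smooth function. Thus $\phi$ is smooth near $z_1$, and $f$ is smooth near $z$.

*Step 4 (smoothness on $\Lambda\setminus\{0\}$).* Let $z\in\mathbb Rv_\tau\setminus\{0\}$. By (B) and Step 3, there is a $\rho$ such that all $F_\sigma$ with $\sigma\notin\{\mathrm{id},\tau\}$ are smooth near $(\rho,z)$. By (6), (C) and taking commutators, $\partial_\Theta f$ is smooth near $z$ for every $\Theta$ in the Lie algebra $\mathfrak h$ generated by the $\Theta_\tau(\rho)$.

The elements of $\mathfrak h$ are traceless and annihilate $v_\tau$. They induce a subalgebra of $\mathfrak{sl}(\mathbb R^3/\mathbb Rv_\tau)$. If this subalgebra were proper, it would have dimension at most two and be solvable. It would then have a common eigenvector in the complexified quotient, represented by some $y\notin\mathbb Cv_\tau$. A vector $u\ne0$ with $u'y=u'v_\tau=0$ would satisfy $u'\Theta_\tau(\rho)y\equiv0$. This contradicts (A), since $u_*'v_{132}\ne0$.

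By the theorems of Levi and Weyl, there are linear coordinates $(x,t)\in\mathbb R^2\times\mathbb R$ in which $\mathbb Rv_\tau=\{x=0\}$ and $\mathfrak h$ contains every traceless matrix acting on $x$ alone. Let $F=\chi_1(x)\chi_2(t)f$, where the smooth cutoff equals one near $z$ and has small support. The gradient of $\chi_1$ vanishes near $x=0$, so by Step 3, $\partial_\Theta F\in C_c^\infty$ for all $\Theta\in\mathfrak{sl}_2$.

Let $(\eta,\theta)$ be the Fourier variables. Each $(\Theta'\eta)\cdot\nabla_\eta\hat F$ decreases rapidly. For $\eta\neq0$ the vectors $\Theta'\eta$ span $\mathbb R^2$, so for every $n$,
$$|\eta|\,|\nabla_\eta\hat F(\eta,\theta)|\le C_n(1+|\eta|+|\theta|)^{-n}.$$
Since $F\in L^1$, $\hat F$ vanishes at infinity. Integrating along rays gives
$$|\hat F(\eta,\theta)|\le C_n\int_{|\eta|}^\infty r^{-1}(1+r+|\theta|)^{-n}dr .$$
Thus $\hat F$ times any polynomial is integrable, and $F$ is smooth. Hence $f\in C^\infty(\mathbb R^3\setminus\{0\})$.

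*Step 5 ($f$ is a polynomial).* The solutions of (6) form a closed, dilation-invariant subspace of the Fréchet space $L^1_{\rm loc}(\mathbb R^3\setminus\{0\})$. By Steps 2–4 all of them are smooth. The closed graph theorem gives, for each multi-index $\iota$, constants $C$ and $r>1$ such that every solution satisfies
$$\sup_{|z|=1}|\partial^\iota f(z)|\le C\int_{1/r<|z|<r}|f| .$$
Apply this to $f(\lambda\,\cdot)$ for $\lambda\ge1$ and use the growth condition. It yields $|\partial^\iota f(z)|\le C_\iota|z|^{\kappa-|\iota|}$ for $|z|\ge1$.

Take $\chi\in C_c^\infty$ equal to one on the unit ball. Then $\chi f$ is integrable, and so is a high power of the Laplacian applied to $(1-\chi)f$. Away from the origin, $\hat f$ is therefore a continuous function that vanishes at infinity. The Fourier transform of (6) reads
$$\hat f(u)=-\sum_{\tau\ne\mathrm{id}}\hat f\big((M_\tau(\rho)^{-1})'u\big),\qquad u\ne0 .$$
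Let $u\notin\mathbb Ru_*$. The polynomial curve $u'M_\tau(\rho)^{-1}$ has derivative $-u'\Theta_\tau M_\tau^{-1}$, which by (A) is not identically zero. So the curve tends to infinity as $\rho\to\infty$, and $\hat f(u)=0$. By continuity $\hat f$ vanishes off the origin, so $f$ is a polynomial.

*Step 6 (no polynomial solution).* The polynomials
$$z_1^az_2^bz_3^c(z_2^2-z_1z_3)^j,\qquad b\in\{0,1\},\quad a,c,j\ge0,$$
form a basis of $\mathbb R[z_1,z_2,z_3]$. At $z=B_\rho e$ we have $z_2^2-z_1z_3=\rho e_1e_2+e_2^2-e_1e_3$. The displayed basis element therefore has degree $b+2c+j$ in $\rho$, with leading coefficient $e_1^{a+b+c+j}e_2^j$.

Among basis elements of the same degree in $\rho$, these leading monomials are distinct. In each, the exponent of $e_1$ is at least that of $e_2$, so their symmetrizations over $\mathfrak S_3$ are linearly independent. If $f\ne0$, take the largest degree in $\rho$ among the basis elements occurring in $f$. The coefficient of that power of $\rho$ in $\sum_\tau f(B_\rho\tau e)$ is nonzero, contradicting (6). $\square$

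### Proof of Theorem 3

Drop the unit index. In case (a), let $\mathcal H$ be the space of bounded measurable functions of $(C,\rho,\varepsilon)$ that are symmetric in $\varepsilon$. In case (b), let it be the space of bounded measurable functions of $(C,\rho)$.

*Step 1 (density).* I claim that $\{\mathbb E[h\mid C,Z]:h\in\mathcal H\}$ is dense in the square-integrable functions of $(C,Z)$. Let $f(C,Z)$ be square integrable with $\mathbb E[fh]=0$ for all $h\in\mathcal H$.

In case (a), let $\tilde f$ be the average of $f(C,\zeta(Z_0,\rho,\tau\varepsilon))$ over $\tau$. Exchangeability gives $\mathbb E[\tilde fh]=0$ for all $h\in\mathcal H$. Taking $h=\operatorname{sign}\tilde f$ shows that $\tilde f=0$ almost surely.

Fix $C$ outside a null set. By the lower bound on the density, $\tilde f=0$ Lebesgue-almost everywhere on $\mathcal I\times\mathbb R^T$, and $f^2(1+|\varepsilon|)^{-\kappa}$ is integrable there. Now
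$$Z_{1:T}-Z_0\mathbf 1=B_\rho\{\varepsilon+(\rho-1)Z_0\mathbf 1\}.$$
Regard $f$ as a function of $Z_{1:T}-Z_0\mathbf 1$. It then satisfies the equation of Lemma 1. It also satisfies the growth condition, for some exponent, by Fubini's theorem and the Cauchy–Schwarz inequality. So it vanishes almost everywhere.

In case (b), $\mathbb E[f\mid C,\rho]=0$. The two-sided Laplace transform of $z\mapsto f(C,z)\exp(-z^2/(2\sigma^2))$ then converges absolutely and vanishes almost everywhere on an interval. Again $f$ vanishes almost everywhere.

In both cases $Z_{1:T}$ has a density given $C$, so $f=0$ almost surely. This proves the claim.

*Step 2 (a nearby null).* The vector $\Delta=\delta*X$ is a square-integrable function of $(C,Z)$. Given $\eta>0$, choose $h\in\mathcal H^T$ such that $\bar h=\mathbb E[h\mid C,Z]$ satisfies $\mathbb E|\Delta-\bar h|^2\le\eta^2$.

Keep the law of $(C,\rho,\varepsilon,U)$, set the path of effects to $b$, and replace the untreated outcome by $Y^*+U+h/\sqrt N$. Assumption 2 still holds, because $h$ is symmetric in $\varepsilon$ in case (a) and does not depend on $\varepsilon$ in case (b). A valid test therefore rejects with probability at most $\alpha$ under this law.

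*Step 3 (distance).* Under the alternative and under this null, a unit's data are the same function of $(C,Z,W)$, and $(C,Z)$ has the same law. Given $(C,Z)$, the laws of $W-Y^*$ are, respectively,
$$P_1=\mathcal N(\Delta/\sqrt N,s^2I),\qquad P_0=\mathbb E\big[\mathcal N(h/\sqrt N,s^2I)\mid C,Z\big].$$
Compare each with $\bar P=\mathcal N(\bar h/\sqrt N,s^2I)$. Summed over the $N$ units, the expected Kullback–Leibler divergence of $P_1$ from $\bar P$ is at most $\eta^2/(2s^2)$. If $h_1,h_2$ are conditionally independent copies of $h$, then
$$\chi^2(P_0\|\bar P)=\mathbb E\Big[\exp\Big\{\frac{(h_1-\bar h)'(h_2-\bar h)}{Ns^2}\Big\}\ \Big|\ C,Z\Big]-1=O(N^{-2})$$
uniformly, since $h$ is bounded and the linear term has mean zero. The summed divergence of $P_0$ from $\bar P$ is thus $O(1/N)$.

Pinsker's inequality and the triangle inequality give $\limsup_N\mathbb E[\varphi_N]\le\alpha+\eta/(2s)$. Let $\eta\downarrow0$. $\square$

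### Proof of Proposition 3

The homogeneous polynomials of degree $n+1$ in $z_1,\dots,z_T$ form a space of dimension at least $T^{n+1}/(n+1)!$. For such a polynomial, the sum in (1) is a polynomial of degree at most $(n+1)T$ in $r\in\mathbb R^n$. Its coefficients are forms of degree $n+1$ in $(z_0,e)$ that are symmetric in $e$. These forms span a space whose dimension is bounded in $T$. The linear map defined by (1) therefore has rank $O(T^n)$, and for large $T$ its kernel contains some $P_0\ne0$.

Suppose the persistence-free polynomials were closed under multiplication by each of $z_1,\dots,z_T$. They would then include $P_0^2$, which is impossible because $P_0^2$ is nonnegative and nonzero. This gives $P$ and $s$.

The proof of Theorem 1(i) uses the autoregression only through (1), so the test is valid. The argument for $p^{\rm cf}$ in Theorem 2(i) applies when all moments are finite.

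Choose $(z_0,r,e)$ at which (1) fails for $z_sP$. Consider the design with these initial values and coefficients, uniformly permuted innovations $e$, $X_{i,t}=Z_{i,t}$, and an independent standard normal $Y_i(\mathbf 0)$. It has $v>0$ and $\mathbb E[P(Z_i)X_{i,s}]\ne0$. Both quantities are linear in the design. Mixing any design with this one therefore gives $v>0$ and $\mu\ne0$ for $\delta_0\ne0$, for every positive mixing weight with at most one exception. $\square$
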